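\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title{Worst-Case Limits of Incentive Compatible,\\ Stability-Preserving Mechanisms for School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-round school choice model of \cite{GLV19} when every school may add up to $e$ extra seats. Fix the school capacity and any $e\ge 1$. Simple mechanisms then preserve stability under $k$ new seats, or $k$ new students, with $O(k)$ re-allocations. We prove that every deterministic mechanism that preserves stability and is dominant strategy incentive compatible does far worse in the worst case, however it chooses its first matching. With $n$ students, one new seat or $e+1$ new students can force $n^{\Omega(1)}$ re-allocations, and the threshold $e+1$ is exact. For any $\delta>0$, a constant number of changes can force $\Omega(n^{1-\delta})$ re-allocations, and $O(\log n)$ changes can force $\Omega(n)$.
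\end{abstract}

\section{Preliminaries}

\subsection{Stable matchings with extra seats}

An instance consists of a set $S$ of students and a set $H$ of schools. School $h$ has a capacity $c(h)\ge1$ and a strict priority order on the students it accepts. Each student reports a strictly ordered list of the schools she accepts. A matching $M$ sends each student $s$ to a mutually acceptable school $M(s)$, or leaves her unassigned, written $M(s)=\emptyset$. We say that $s$ \emph{wants} $h$ in $M$ if $h$ accepts $s$ and $s$ prefers $h$ to $M(s)$.

\begin{definition}
Let $e\ge0$ be an integer. A matching is \emph{$e$-stable} if
\begin{enumerate}
\item every school $h$ holds at most $c(h)+e$ students, and
\item whenever $s$ wants $h$, school $h$ holds at least $c(h)$ students and prefers each of them to $s$.
\end{enumerate}
\end{definition}

Equivalently, the matching has no blocking pair under some capacities $c'$ with $c(h)\le c'(h)\le c(h)+e$. Ordinary stability is the case $e=0$. We will often use the second condition in the following form: if $s$ lists $h$, and $h$ holds a student whom it ranks below $s$, then $s$ is assigned to $h$ or to a school she prefers.

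The student-proposing Gale--Shapley algorithm finds a stable matching \cite{GS62}, and no student can get a better school from it by misreporting her list \cite{DF81,Rot82}.

\section{Problem Definition}
\label{sec:prob}

The City assigns students in two rounds, $\cR_1$ and $\cR_2$. A \emph{mechanism} is a pair $(\cM_1,\cM_2)$. First $\cM_1$ sees the round $\cR_1$ instance and outputs a matching $M$. The instance then changes, and $\cM_2$, which sees everything, outputs a matching $M'$. We allow $\cM_1$ to know a bound $k$ on the size of the change, but not the change itself. Mechanisms are deterministic except in Corollary~\ref{cor:rand}, and our lower bounds place no limit on their running time.

A mechanism is \emph{$e$-stable} if $M$ and $M'$ are always $e$-stable in their respective instances. It may use different extra seats in the two rounds. A student $s$ of round $\cR_1$ is \emph{re-allocated} if $M'(s)\neq M(s)$. The mechanism is \emph{dominant strategy incentive compatible} (DSIC) if, for every change and all reports of the other students, no student can improve her assignment in $M'$ by misreporting. Priorities are not subject to manipulation.

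Gajulapalli, Liu and Vazirani \cite{GLV19} ask for stability, incentive compatibility and few re-allocations at the same time, and study the case $e=0$. For new students they obtain a DSIC mechanism that finds a minimum stable re-allocation. For new schools they give a two-student example in which exact minimization is incompatible with DSIC. The later paper \cite{GLMV20} names the lack of DSIC mechanisms in this and two other settings as its main open problem.

When $e=0$, even the minimum can be large, since one change may start a chain of moves through all the schools. Part (a) of each theorem below shows that one extra seat per school stops such chains. Our main results are the parts (b), which show that under DSIC no fixed number of extra seats keeps the number of re-allocations bounded.

Throughout, $c,e\ge1$ are fixed integers and
\[
\lambda=96(e+1)^3 .
\]
The constants in $\Omega(\cdot)$, and the least $n$ for which the bounds hold, depend only on $c$ and $e$. In particular $k$ may grow with $n$.

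\subsection{Setting I (Adding New Schools)}

In round $\cR_2$, new schools of total capacity at most $k$ open. Students insert them into their lists, leaving the relative order of the old schools and $\emptyset$ as it was.

\begin{theorem}
\label{thm:I}
In Setting I the following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] There is a polynomial time $e$-stable mechanism that re-allocates at most $k+ck/e$ students whenever all round $\cR_1$ capacities are at most $c$.
\item[(b)] Every deterministic, $e$-stable, DSIC mechanism re-allocates
$\Omega\big(n^{k/(k+\lambda)}\big)$
students on some instance that has, in round $\cR_1$, at most $n$ students and at most $n$ schools, each of capacity $c$.
\end{enumerate}
\end{theorem}

\subsection{Setting II (Adding New Students)}

In round $\cR_2$, at most $k$ new students arrive. Schools insert them into their priority orders, leaving the relative order of the old students and $\emptyset$ as it was.

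\begin{theorem}
\label{thm:II}
In Setting II the following hold.
\begin{enumerate}
\item[(a)] There is a polynomial time $e$-stable mechanism that re-allocates at most $ck/e$ students whenever all capacities are at most $c$. If $k\le e$, it re-allocates nobody and is DSIC.
\item[(b)] Let $k\ge e+1$ and $K=\lfloor k/(e+1)\rfloor$. Every deterministic, $e$-stable, DSIC mechanism re-allocates
$\Omega\big(n^{K/(K+\lambda)}\big)$
students on some instance that has, in round $\cR_1$, at most $n$ students and at most $n$ schools, each of capacity $c$.
\end{enumerate}
\end{theorem}

\subsection{Relation to earlier work}

The closest lower bound we know is the example of \cite{GLV19} mentioned above. It concerns rigid capacities and exact minimization, and exhibits a loss of one re-allocation. Bampis, Escoffier and Youssef \cite{BEY22} show how to choose the first matching optimally when students only arrive or only leave. Boehmer, Heeger and Niedermeier \cite{BHN22} study the complexity of adapting a given stable matching. Neither paper imposes incentive constraints. Feigenbaum, Kanoria, Lo and Sethuraman \cite{FKLS20} reduce movement while retaining good incentives by changing the tie-breaking lottery between rounds, a freedom that strict priorities do not offer.

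Stability under slightly altered capacities was studied by Nguyen and Vohra \cite{NV18} for markets with couples. Extra seats are used to avoid re-allocations in \cite{GLMV20} and by Gale, Marian and Pennock \cite{GMP24}. The parts (a) of our theorems are simple adaptations of the barriers in these two papers and of the vacancy chains of \cite{BRR97,GLV19}. We include them as benchmarks.

Some ingredients of our lower bound have precedents elsewhere. Opposed preferences arranged by recursive doubling appear in the instances of Irving and Leather \cite{IL86}. Exhausting slack over logarithmically many nested scales is an idea from lower bounds for online list labeling \cite{BKS15}. A tension between truthfulness and envy-freeness was shown for auctions by Goldberg and Hartline \cite{GH03}.

\section{Mechanisms with Few Re-allocations}

\begin{proof}[Proof of Theorem~\ref{thm:I}(a)]
Let $\cM_1$ compute a stable matching $M$ for the capacities $c(h)+e$. Starting from $M$, let $\cM_2$ repeat the following step as long as possible: take a wanted school $h$ holding fewer than $c(h)$ students, and move to it the best student who wants it.

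Students only move up their lists. Hence the process ends in polynomial time, and the set of students who want a given school only shrinks. Each step preserves the property that a school prefers the students it holds to those who want it. The result is therefore $e$-stable.

Call a school active if it receives a student. An active school $h$ ends with at most $c(h)$ students. If it is old, it was wanted in $M$, so it began with $c(h)+e$. Inactive schools gain nobody. No student becomes unassigned and the new schools take at most $k$ students, so the old schools have a net loss of at most $k$. Thus at most $k/e$ old schools are active. Every re-allocated student ends at an active school, and these hold at most $k+ck/e$ students.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}(a)]
Let $\cM_1$ run Gale--Shapley with the capacities $c(h)$. The \emph{barrier} of a school is the best student who wants it in $M$, if there is one. In round $\cR_2$, make each school's barrier and everyone below her unacceptable to it. Let $\cM_2$ run Gale--Shapley on the resulting instance with the capacities $c(h)+e$.

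An old student $s$ has no remaining school that she prefers to $M(s)$, and $M(s)$ remains available to her. So every school receives proposals from all its students in $M$, and ends with at least as many as it had.

Suppose $s$ wants $h$ in $M'$. If the pair was not deleted, $h$ holds $c(h)+e$ better students. If it was deleted, $h$ was wanted in $M$, so it holds at least $c(h)$ students, all above its barrier and hence above $s$. Thus $M'$ is $e$-stable.

At most $k$ more students are assigned in $M'$ than in $M$, so at most $k/e$ schools reach $c(h)+e$. Only these schools reject anyone, and each held at most $c$ students in $M$. This gives the bound.

If $k\le e$, no proposal is rejected. Each old student keeps her Gale--Shapley assignment. Each new student gets her favorite school from a set that does not depend on her report. Hence the mechanism is DSIC.
\end{proof}

The first of these mechanisms can be manipulated already for $k=1$.

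\begin{example}
Let $c=e=1$. School 1 has priority order $(A,B,D)$. School 2 opens in round $\cR_2$ with one seat and priority order $(D,A,B)$. The lists of $A,B,D$ are $(2,1)$, $(1)$ and $(1,2)$. Under truthful reports, $A$ and $B$ get school 1 and $D$ then takes school 2. If $A$ lists only school 2, then $B$ and $D$ get school 1, and $A$ gets school 2.
\end{example}

Here the City could remove the incentive by giving $A$ the extra seat at school 2. In the rest of the paper we show that no cheap repair works on all instances.

\section{A Hard Market}
\label{sec:market}

Both lower bounds use one market. Its two sides are called \emph{agents} and \emph{partners}. The agents will be the students in Setting I and the schools in Setting II. Each agent--partner pair has a \emph{time}; agents prefer late times and partners prefer early ones.

The proof follows an agent who is matched early. By an expansion property, one such agent implies that many agents are matched only slightly later, too many for the mechanism to move in round $\cR_2$. DSIC will then imply that some agent is still early after a few students change their reports. This lets us remove agents a few at a time, at a small cost in time for each removal. The market is organized as a tree. At each level there is enough time to remove a fixed share of the agents, so we eventually reach a leaf that must contain a matched agent but has none left.

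\subsection{Reduction to unit capacities}

\begin{lemma}
\label{lem:unit}
It suffices to prove the parts (b) for $c=1$. The bounds then hold even if we count only students who move from one school to another.
\end{lemma}

\begin{proof}
Take an instance with unit capacities. Raise the capacity of each round $\cR_1$ school to $c$. Give it $c-1$ \emph{residents}, who list only that school and head its priority order in both rounds. Also give each original round $\cR_1$ student a private school of capacity $c$, last on her list in both rounds.

In an $e$-stable matching every resident is at her school, since fewer than $c$ students outrank her there. Every original round $\cR_1$ student is assigned. Now run a mechanism for capacity $c$, delete the residents, and read private schools as $\emptyset$. This defines a mechanism for unit capacities that inherits $e$-stability and DSIC. Each student it re-allocates moves between two schools in the larger instance. Finally, at most $n/(2c)$ students and schools become at most $n$ students and schools.
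\end{proof}

From now on all capacities are 1 and schools accept all students. Put $C=e+1\ge2$. Thus every school holds at most $C$ students, and a wanted school is not empty.

\subsection{The construction}

We begin with a standard random construction of expanders. Let $d=6C$.

\begin{lemma}
\label{lem:orders}
Let $U$ be a positive multiple of $d$, and cut the positions $0,\dots,U-1$ into consecutive windows of length $d$. There is a family of $2CU$ orderings of a $U$-element set such that, in every window, any $j\le U/(16C)$ of the orderings together contain at least $2Cj$ distinct elements.
\end{lemma}

\begin{proof}
Choose the orderings independently and uniformly at random. Fix $1\le j\le U/(16C)$ and put $x=2Cj/U\le 1/8$. A failure consists of a window, $j$ orderings, and a set of $2Cj$ elements containing all their entries in that window. Each such choice is a failure with probability at most $x^{dj}$.

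There are at most $U=j(2C/x)\le(2C/x)^j$ windows. Using $\binom{p}{q}\le(3p/q)^q$, there are at most $(12C^2/x)^j$ choices of orderings and at most $(3/x)^{2Cj}$ choices of elements. So the probability of a failure of size $j$ is at most
\[
\big(24\,C^3\,9^C x^{4C-2}\big)^j\le\big(1536\,C^3(9/4096)^C\big)^j\le 4^{-j},
\]
as $C\ge 2$. These probabilities sum to less than 1.
\end{proof}

Fix integers $K,r\ge1$ and define
\[
Q=2^r,\qquad \Delta=dr,\qquad L=\lceil 8C^2\Delta/K\rceil,\qquad W=24\,CLQ,\qquad T=2^LW .
\]
Then $W$ is a multiple of both $d$ and $L$, and $W\ge\max(16CQ,4\Delta)$.

Take a complete binary tree of height $L$, and place $W$ partners and $2CW$ agents at every leaf. Split the agents at each leaf equally into \emph{grades} $1,\dots,L$. A \emph{block of height $\ell$} consists of the agents and partners under a node of height $\ell$. Leaves have height 0. For $0\le \ell\le L$ let
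\[
v_\ell=(2^L-2^\ell)W,
\]
so that $0=v_L<\dots<v_0=T-W$.

Every agent $a$ orders all $T$ partners. The position of partner $b$ in this order is the \emph{time} $\tau(a,b)\in\{0,\dots,T-1\}$. For $\ell\ge1$, the agents of a block of height $\ell-1$ fill the positions $[v_\ell,v_{\ell-1})$ with the partners of its sibling block, using Lemma~\ref{lem:orders} with $U=2^{\ell-1}W$. The agents of a leaf fill the positions $[v_0,T)$ with the partners of that leaf, using the lemma with $U=W$. The times have two properties.

\begin{enumerate}
\item[(T1)] $\tau(a,b)\ge v_\ell$ if and only if $a$ and $b$ lie in the same block of height $\ell$.
\item[(T2)] Let $t\in[0,T)$ be a multiple of $d$, and let $J$ be a set of at most $Q$ agents. Then at least $2C|J|$ partners $b$ have $\tau(a,b)\in[t,t+d)$ for some $a\in J$.
\end{enumerate}
For (T2), note that the applications of Lemma~\ref{lem:orders} that fill a given window involve disjoint sets of partners, so their bounds add.

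\begin{definition}
Consider a set of agent--partner pairs and an integer $t$. An agent $a$ is
\begin{itemize}
\item \emph{$t$-held} if it is paired with a partner $b$ such that $\tau(a,b)<t$;
\item \emph{$t$-live} if every partner $b$ with $\tau(a,b)\ge t$ is paired with some agent $a'$ such that $\tau(a',b)\le\tau(a,b)$.
\end{itemize}
The set of pairs is \emph{proper} if each agent is in at most $C$ pairs and, for every $t$, every $t$-held agent is $t$-live.
\end{definition}

A $t$-live agent is also $t'$-live for all $t'\ge t$.

\begin{lemma}
\label{lem:expand}
Let $\beta$ be a block of height $\ell$, and let $t\in[v_\ell,T-\Delta]$ be a multiple of $d$. Consider a proper set of pairs in which partners of $\beta$ are paired only with agents of $\beta$. If $\beta$ has a $t$-live agent, then at least $Q$ agents of $\beta$ are $(t+\Delta)$-held.
\end{lemma}

\begin{proof}
Suppose $0\le i<r$ and $J$ is a set of $2^i$ agents of $\beta$ that are $(t+id)$-live. By (T2), at least $C2^{i+1}$ partners have a time in $[t+id,\,t+(i+1)d)$ with some agent of $J$. By (T1) these partners lie in $\beta$. By liveness each of them is paired at a time below $t+(i+1)d$, necessarily with an agent of $\beta$. An agent is in at most $C$ pairs, so at least $2^{i+1}$ agents of $\beta$ are $(t+(i+1)d)$-held, and hence also $(t+(i+1)d)$-live. The lemma follows after $r$ steps.
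\end{proof}

\subsection{Switch systems}

We now isolate what a DSIC mechanism with few re-allocations would provide. For $1\le\ell\le L$ put
\[
p_\ell=\Big\lceil \frac{2C^2\,2^\ell W}{LK}\Big\rceil,
\qquad
t_{\ell,u}=v_\ell+(u+1)\Delta\quad(0\le u\le p_\ell).
\]
A block of height $\ell$ has $2C2^\ell W/L$ agents of grade $\ell$, so $p_\ell$ sets of size $K$ can contain $C$ items for each of them. Since $LK\ge8C^2\Delta$ and $4\Delta\le W$, we have $(p_\ell+1)\Delta\le 2^{\ell-2}W+2\Delta\le2^{\ell-1}W$. Hence
\begin{equation}
\label{eq:time}
t_{\ell,u}\le v_{\ell-1}\qquad\text{for all }u\le p_\ell .
\end{equation}

\begin{definition}
A \emph{switch system} consists of a finite set $\Sigma$ of \emph{switches} and, for every $\Lambda\subseteq\Sigma$, a family of sets of agent--partner pairs, called the \emph{$\Lambda$-outcomes}. For a block $\beta$, call $(\beta,\Lambda)$
\begin{itemize}
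\item \emph{$t$-viable} if some $\Lambda$-outcome has a $t$-live agent in $\beta$;
\item \emph{$t$-strong} if some $\Lambda$-outcome has at least $Q$ agents in $\beta$ that are $t$-held.
\end{itemize}
We require the following.
\begin{enumerate}
\item[(P1)] Every outcome is proper.
\item[(P2)] Some $\emptyset$-outcome has a $0$-live agent.
\item[(P3)] Every block $\beta$ of height $\ell\ge1$ has \emph{batches} $\Gamma_1,\dots,\Gamma_{p_\ell}\subseteq\Sigma$ such that, for all $\Lambda$:
\begin{enumerate}
\item[(a)] if $(\beta,\Lambda)$ is $t_{\ell,u}$-strong, where $1\le u\le p_\ell$, then $(\beta,\Lambda\cup\Gamma_u)$ is $t_{\ell,u}$-viable;
\item[(b)] if $\Lambda$ contains all these batches and $(\beta,\Lambda)$ is not $v_{\ell-1}$-viable, then no agent of grade $\ell$ in $\beta$ is paired in any $\Lambda$-outcome.
\end{enumerate}
\item[(P4)] If $\beta$ has height $\ell\ge1$ and $(\beta,\Lambda)$ is $(v_{\ell-1}+\Delta)$-strong, then $(\beta,\Lambda')$ is $(v_{\ell-1}+\Delta)$-viable for some $\Lambda'\supsetneq\Lambda$.
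\end{enumerate}
\end{definition}

In both applications a switch is a student with two possible round $\cR_1$ reports, and $\Lambda$ is the set of switches who use the second one.

\begin{proposition}
\label{prop:none}
No switch system exists.
\end{proposition}

\begin{proof}
Suppose one does. We show for $\ell=L,L-1,\dots,0$ that there are a block $\beta$ of height $\ell$ and a set $\Lambda$ with these properties:
\begin{enumerate}
\item[(I1)] $(\beta,\Lambda)$ is $(v_\ell+\Delta)$-viable.
\item[(I2)] For every $\Lambda'\supseteq\Lambda$ and in every $\Lambda'$-outcome, each agent paired with a partner of $\beta$ lies in $\beta$ and has grade at most $\ell$.
\end{enumerate}
For $\ell=L$ take the whole market and $\Lambda=\emptyset$. Then (I1) follows from (P2), and (I2) is trivial.

Assume the properties for some $\ell\ge1$. By (P1) and (I2), Lemma~\ref{lem:expand} applies to $\beta$ in all outcomes of all supersets of $\Lambda$. For these supersets it turns $t$-viability into $(t+\Delta)$-strength.

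By (I1), $(\beta,\Lambda)$ is $t_{\ell,0}$-viable. Apply Lemma~\ref{lem:expand} and (P3a) alternately, once for each batch of $\beta$. This shows that $(\beta,\Lambda_1)$ is $t_{\ell,p_\ell}$-viable, where
\[
\Lambda_1=\Lambda\cup\Gamma_1\cup\dots\cup\Gamma_{p_\ell}.
\]
By \eqref{eq:time} it is $v_{\ell-1}$-viable. Choose $\Lambda_2\supseteq\Lambda_1$ maximal under inclusion such that $(\beta,\Lambda_2)$ is $v_{\ell-1}$-viable. Lemma~\ref{lem:expand} and (P4) give $\Lambda_3\supsetneq\Lambda_2$ such that $(\beta,\Lambda_3)$ is $(v_{\ell-1}+\Delta)$-viable. Let $\beta'$ be the half of $\beta$ containing the live agent. Then $(\beta',\Lambda_3)$ satisfies (I1) for $\ell-1$.

To check (I2), let $\Lambda'\supseteq\Lambda_3$. By the maximality of $\Lambda_2$, the pair $(\beta,\Lambda')$ is not $v_{\ell-1}$-viable. Suppose an agent $a$ is paired with a partner $b$ of $\beta'$ in a $\Lambda'$-outcome. By (I2) for $\beta$, the agent lies in $\beta$ and has grade at most $\ell$. By (P3b) its grade is not $\ell$. If $a$ were outside $\beta'$, then $\tau(a,b)<v_{\ell-1}$ by (T1). It would then be $v_{\ell-1}$-held and hence $v_{\ell-1}$-live, which is impossible. This completes the induction.

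For $\ell=0$, (I1) gives a $(v_0+\Delta)$-live agent $a$ in a leaf. The partner $b$ with $\tau(a,b)=T-1$ lies in that leaf. As $T-1\ge v_0+\Delta$, this partner is paired with some agent. By (I2) that agent has grade at most 0, a contradiction.
\end{proof}

\section{Lower Bound for Adding New Schools}
\label{sec:I}

Fix an $e$-stable DSIC mechanism for Setting I. The agents are the students and the partners are the schools. School $b$ ranks the students $a$ by increasing $\tau(a,b)$, with ties broken in a fixed way. The switches are the agents themselves.

For a set $\Lambda$ of agents, define the round $\cR_1$ instance $I(\Lambda)$ as follows. Students in $\Lambda$ have empty lists. Every other student $a$ lists all the schools $b$ by decreasing $\tau(a,b)$.

The \emph{$\Lambda$-outcomes} are the sets of agent--partner pairs in the matchings that the mechanism can output from $I(\Lambda)$, either in round $\cR_1$ or after any opening of at most $K$ new schools with one seat each. Let $R$ be the largest number of re-allocations over all $\Lambda$ and all such changes.

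\begin{lemma}
\label{lem:I12}
Properties (P1) and (P2) hold. Moreover, an agent $a$ who wants every partner $b$ with $\tau(a,b)\ge t$ is $t$-live.
\end{lemma}

\begin{proof}
If $a$ wants $b$, then $b$ holds a student $a'$ whom it prefers to $a$, so $\tau(a',b)\le\tau(a,b)$. This proves the last statement. A $t$-held agent is outside $\Lambda$ and wants every partner with time at least $t$, which gives (P1). In $I(\emptyset)$ there are $2CT$ students and room for at most $CT$. An unassigned student wants every school, which gives (P2).
\end{proof}

The next lemma is the only use of incentives in this section.

\begin{lemma}
\label{lem:Itransfer}
Suppose $2R+K<Q$, and let $\Gamma$ be a set of at most $K$ agents. If $(\beta,\Lambda)$ is $t$-strong, then $(\beta,\Lambda\cup\Gamma)$ is $t$-viable.
\end{lemma}

\begin{proof}
Let $G=\Gamma\setminus\Lambda=\{g_1,\dots,g_q\}$. If $q=0$ the claim follows from (P1), so let $q\ge1$.

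In round $\cR_2$, open a set $Z$ of $q$ schools with one seat each. Each of them ranks the students outside $G$ first, followed by $g_1,\dots,g_q$ in this order. The members of $G$ put $Z$ at the top of their lists. Each agent $a$ of $\beta$ outside $\Lambda\cup G$ inserts $Z$ below the schools $b$ with $\tau(a,b)\ge t$ and above the rest. Nobody else lists $Z$.

For $0\le i\le q$, let $M'_i$ be the round $\cR_2$ matching under this change when the round $\cR_1$ instance is $I(\Lambda\cup\{g_1,\dots,g_i\})$. The inputs that produce $M'_{i-1}$ and $M'_i$ differ only in that $g_i$ cuts off her list after $Z$.

Both $M'_0$ and the outcome witnessing $t$-strength differ from the round $\cR_1$ matching of $I(\Lambda)$ on at most $R$ students. So in $M'_0$ at least $Q-2R>K$ agents of $\beta$ are $t$-held, and one of them is outside $\Lambda\cup G$. She wants every school in $Z$ and outranks $g_1$ there. Hence $M'_0(g_1)\notin Z$.

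Suppose $M'_{i-1}(g_i)\notin Z$. Then $M'_i(g_i)\notin Z$, for otherwise $g_i$ would gain by cutting off her list. So $g_i$ wants every school of $Z$ in $M'_i$. If $i<q$, she outranks $g_{i+1}$ at these schools, and therefore $M'_i(g_{i+1})\notin Z$.

By induction, $g_q$ wants every school of $Z$ in $M'_q$. All $q$ of these schools are thus occupied, while at most $q-1$ members of $G$ are assigned to them. So some agent $a$ of $\beta$ outside $\Lambda\cup G$ is assigned to $Z$. She wants every partner $b$ with $\tau(a,b)\ge t$, and is $t$-live by Lemma~\ref{lem:I12}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}(b)]
Suppose $2R+K<Q$. For a block $\beta$ of height $\ell\ge1$, split its agents of grade $\ell$ into $p_\ell$ batches of size at most $K$, some possibly empty. Lemma~\ref{lem:Itransfer} gives (P3a). Property (P3b) holds because agents in $\Lambda$ list no partner. For (P4), take one of the held agents $a$. She is not in $\Lambda$, and we apply Lemma~\ref{lem:Itransfer} with $\Gamma=\{a\}$. Together with Lemma~\ref{lem:I12} this yields a switch system, contrary to Proposition~\ref{prop:none}. Hence
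\begin{equation}
\label{eq:R}
R\ge (Q-K)/2 .
\end{equation}

It remains to choose the parameters. Let $A=2CT=48C^2L2^LQ$ be the number of agents. We use a generous bound on the numbers of students and of schools, which will also cover Setting II. Since $L^2\le2^{L+1}$ and $L\le48C^3r/K+1$, both numbers are at most
\begin{equation}
\label{eq:size}
4CLA=192\,C^3L^2\,2^LQ\le384\,C^3\,4^LQ\le16\lambda\, Q^{1+\lambda/K}.
\end{equation}

Take $K=k$. We may assume $K\le\lceil\lambda\log_2n\rceil$, because at this value $n^{K/(K+\lambda)}$ is already at least $n/2$. Let $Q$ be the largest power of two for which the right side of \eqref{eq:size} is at most $n$. Then
\[
Q\ge\frac{n^{K/(K+\lambda)}}{32\lambda}\ge\frac{n^{1/(1+\lambda)}}{32\lambda}.
\]
For $n$ large in terms of $e$, this is at least $2K$. Now \eqref{eq:R} gives $R\ge Q/4=\Omega(n^{K/(K+\lambda)})$, and Lemma~\ref{lem:unit} completes the proof.
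\end{proof}

\section{Lower Bound for Adding New Students}
\label{sec:II}

Fix an $e$-stable DSIC mechanism for Setting II. Now the agents are schools and the partners are students. Partner $b$ lists all the agents $a$ by increasing $\tau(a,b)$, with ties broken in a fixed way. The switches are additional students, who remove an agent from the market by filling it.

For each block $\beta$ of height $\ell\ge1$ we create two kinds of switches. Every switch has a \emph{time} and a set of agents called her \emph{range}.
\begin{itemize}
\item For each agent $a$ of grade $\ell$ in $\beta$, create $C$ switches with \emph{target} $a$. Split all these switches into batches $\Gamma_1,\dots,\Gamma_{p_\ell}$ of size at most $K$. The members of $\Gamma_u$ have time $t_{\ell,u}$. Their common range consists of the agents of $\beta$ that are not the target of any member of $\Gamma_u$.
\item Create $C|\beta|+1$ \emph{spare} switches, where $|\beta|$ is the number of agents in $\beta$. They have time $v_{\ell-1}+\Delta$ and no target, and their range consists of all agents of $\beta$.
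\end{itemize}
Every switch also has a \emph{parking school} of her own, which no other round $\cR_1$ student lists.

Agent $a$ gives top priority to the $C$ switches whose target is $a$. It ranks everyone else by decreasing score. The score of partner $b$ is $\tau(a,b)$, and the score of a switch with time $t$ is $t-\frac12$. Ties between switches are broken by one order common to all agents.

In the instance $I(\Lambda)$, a switch in $\Lambda$ lists her range in a fixed order, followed by her target if she has one. A switch outside $\Lambda$ reports the same list with her parking school added at the top. We define the $\Lambda$-outcomes and $R$ as in Section~\ref{sec:I}, except that a change is now any arrival of at most $CK$ students.

\begin{lemma}
\label{lem:II12}
Properties (P1) and (P2) hold. Moreover, in either round the following hold for a switch with time $t$.
\begin{enumerate}
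\item[(i)] If she is assigned to an agent in her range, that agent is $t$-live.
\item[(ii)] If her range contains a $t$-held agent, she is assigned to her parking school or within her range.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose agent $a$ is $t$-held, or is as in (i). Then it holds a student whom it ranks below every partner $b$ with $\tau(a,b)\ge t$. Each such $b$ is therefore assigned to $a$ or to an agent she prefers, so $a$ is $t$-live. This proves (P1) and (i). In (ii), the held agent ranks the switch above a partner it holds, so she is assigned to that agent or higher on her list.

In the round $\cR_1$ matching of $I(\emptyset)$, every switch is at her parking school. There are more agents than partners, so some agent is empty. No partner wants it, so it is $0$-live. This proves (P2).
\end{proof}

\begin{lemma}
\label{lem:IItransfer}
Suppose $2R+K<Q$. Let $\Gamma$ be a batch of $\beta$ or a single spare switch of $\beta$, with time $t$. If $(\beta,\Lambda)$ is $t$-strong, then $(\beta,\Lambda\cup\Gamma)$ is $t$-viable.
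\end{lemma}

\begin{proof}
By (P1) we may assume $\Gamma\setminus\Lambda$ is nonempty. Let $X$ be the range of its members. All agents in $X$ rank these switches in the same order. Number them $g_1,\dots,g_q$ from lowest priority to highest.

In round $\cR_2$, for each $g_i$, let $C$ new students arrive who list only her parking school and outrank her there. In an $e$-stable matching she cannot be at that school, since all $C$ of them would then be there too. For $0\le i\le q$, let $M'_i$ be the round $\cR_2$ matching under this change when the round $\cR_1$ instance is $I(\Lambda\cup\{g_1,\dots,g_i\})$.

Both $M'_0$ and the outcome witnessing $t$-strength differ from the round $\cR_1$ matching of $I(\Lambda)$ on at most $R$ partners. A partner is assigned to at most one agent, so at least $Q-2R>K$ agents of $\beta$ are $t$-held in $M'_0$. Since $X$ omits at most $K$ agents of $\beta$, it contains a held one. Lemma~\ref{lem:II12}(ii) gives $M'_0(g_1)\in X$.

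Suppose $M'_{i-1}(g_i)\in X$. Then $M'_i(g_i)\in X$. Otherwise $g_i$, with a true list that begins with $X$, would gain by adding her parking school at the top. If $i<q$, the school $M'_i(g_i)$ ranks $g_{i+1}$ above $g_i$, so $g_{i+1}$ is assigned there or higher on her list. She is not at her parking school, and hence $M'_i(g_{i+1})\in X$.

By induction $M'_q(g_q)\in X$. This agent is $t$-live by Lemma~\ref{lem:II12}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}(b)]
Suppose $2R+K<Q$. Lemmas~\ref{lem:II12} and~\ref{lem:IItransfer} give (P1), (P2) and (P3a).

For (P3b), let $\Lambda$ contain all batches of $\beta$, and suppose $(\beta,\Lambda)$ is not $v_{\ell-1}$-viable. Let $a$ be an agent of grade $\ell$ in $\beta$. The $C$ switches with target $a$ lie in $\Lambda$, so they do not list their parking schools. By Lemma~\ref{lem:II12}(i) and \eqref{eq:time}, none of them is assigned within her range. If $a$ held a partner, all $C$ of them would therefore be assigned to $a$ as well. But $a$ holds at most $C$ students.

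For (P4), consider the matching that witnesses $(v_{\ell-1}+\Delta)$-strength. By Lemma~\ref{lem:II12}(ii), every spare switch of $\beta$ that lies in $\Lambda$ is assigned to an agent of $\beta$. These agents hold at most $C|\beta|$ students, so some spare switch of $\beta$ is outside $\Lambda$. Apply Lemma~\ref{lem:IItransfer} to her.

We have again built a switch system, contrary to Proposition~\ref{prop:none}. So \eqref{eq:R} holds. There are $CA$ switches with a target and at most $L(C+1)A$ spare ones, which is at most $3CLA$ in all. Thus the numbers of students and of schools obey \eqref{eq:size}. Take $K=\lfloor k/C\rfloor$, and finish as in the proof of Theorem~\ref{thm:I}(b).
\end{proof}

\section{Consequences}

\begin{corollary}
Fix $c,e\ge1$ and $\delta>0$. In each setting, every deterministic, $e$-stable, DSIC mechanism makes $\Omega(n^{1-\delta})$ re-allocations in the worst case for some constant $k$ depending only on $e$ and $\delta$. It makes $\Omega(n)$ re-allocations in the worst case for some $k=O(\log n)$.
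\end{corollary}

\begin{proof}
We have $K/(K+\lambda)\ge1-\lambda/K$. Take $K=\lceil\lambda/\delta\rceil$ or $K=\lceil\lambda\log_2n\rceil$, with $k=K$ in Setting I and $k=(e+1)K$ in Setting II.
\end{proof}

Running Gale--Shapley afresh in each round is DSIC, uses no extra seats, and re-allocates at most $n$ students. For the logarithmic $k$ of the corollary, it is therefore worst-case optimal among deterministic $e$-stable DSIC mechanisms, up to a factor depending on $c$ and $e$. Without DSIC, $O(\log n)$ re-allocations suffice for the same $k$.

Call a randomized mechanism \emph{DSIC in expectation} if, for every initial segment of a student's true list, truthful reporting maximizes her probability of being assigned within that segment in round $\cR_2$.

\begin{corollary}
\label{cor:rand}
Let a randomized mechanism be DSIC in expectation and $e$-stable with probability one. In each setting, on some instance as in part (b) of the corresponding theorem, it makes the stated number of re-allocations with positive probability.
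\end{corollary}

\begin{proof}
Define the $\Lambda$-outcomes and $R$ using all runs that have positive probability. Only Lemmas~\ref{lem:Itransfer} and~\ref{lem:IItransfer} need attention. The outcome witnessing strength comes from a round $\cR_1$ matching of positive probability. Conditioned on that matching, the argument about $g_1$ applies unchanged, so its conclusion holds with positive probability.

Each use of DSIC in the two inductions concerns an initial segment of a true list, namely $Z$ or $X$. Each use of stability is an implication within a single matching. Hence every statement in the inductions holds with positive probability, which is all that viability requires.
\end{proof}

Our results leave two questions open. We have not optimized $\lambda$, and we do not know the true exponent of $n$ for constant $k$. Also, Corollary~\ref{cor:rand} gives no lower bound on the \emph{expected} number of re-allocations of a randomized DSIC mechanism.

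\end{document}
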